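\documentclass[12pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[theo]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\KK}{\mathbf{K}}
\newcommand{\lo}{\underline}
\newcommand{\up}{\overline}

\title{\bf Significance testing in quantile regression:\\
a short proof of the stochastic expansion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the process introduced by Volgushev, Birke, Dette and Neumeyer for testing
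whether a predictor can be omitted from a nonparametric quantile regression, and give a
short proof of its uniform stochastic expansion. The sample is split at distance
$n^{-1/4}$ from the true quantile surface. Only observations inside this strip can have a
residual of the wrong sign, while those outside determine the estimator up to
$o_P(n^{-1/2})$. As a result, a conditional application of Hoeffding's inequality replaces
the bounds on derivatives of the estimator and the entropy of smooth function classes.
Only a part of the original assumptions is needed. We also identify a deterministic bias
term, which the original proof treats as negligible, and which is negligible under the
usual undersmoothing condition.
\end{abstract}

\section{Introduction}

Since nonparametric estimates deteriorate quickly as predictors are added, it is useful to
know whether a predictor $Z$ still affects a response $Y$ once a predictor $X$ has been
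taken into account. For the conditional mean this can be tested with marked empirical
processes [see \citet{dg}]. \citet{vbdn}, henceforth VBDN, developed such a test for the
conditional $\tau$-quantile. They cumulate the marks
$I\{Y_i\le\hat q_\tau(X_i)\}-\tau$ over sets of predictor values, where $\hat q_\tau$
estimates the conditional quantile $q_\tau$ of $Y$ given $X$. Their main result,
Theorem~3.1, approximates this process by a mean of independent variables, uniformly and
up to $o_P(n^{-1/2})$, under the null hypothesis as well as under alternatives.

The main difficulty is that $\hat q_\tau$ sits inside an indicator and depends on the
observations at which the indicator is evaluated. A rate of convergence alone does not
settle problems of this kind [see \citet{eg}, Appendix~C.2]. The established method is to
place the estimator in a ball of smooth functions and to control an empirical process
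indexed by the whole ball [see \citet{avk} or \citet{nvk}]. VBDN follow this route, which
requires uniform bounds on $d+1$ derivatives of the linearized estimator when $X$ has
dimension $d$. \citet{bnv} study the same estimator in a location-scale model and also
rely on its smoothness. In semiparametric estimation, entropy conditions are avoided by
sample splitting [see \citet{schick}], which changes the statistic, or by leave-one-out
stability [see \citet{csa}, who treat finitely many moment conditions].

The present paper uses a splitting which takes place only in the proof. Consider the strip
\begin{equation}\label{strip}
A=\{|Y-q_\tau(X)|\le n^{-1/4}\}.
\end{equation}
The estimation error is $o_P(n^{-1/4})$, so replacing $q_\tau$ by $\hat q_\tau$ changes
only the marks of observations in $A$. On the other hand, the random part of this error is
a kernel average of order $o_P(n^{-3/8})$. As $A$ has probability $O(n^{-1/4})$, the
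centered contribution of the observations in $A$ is smaller by the factor $n^{-1/8}$, and
hence is $o_P(n^{-1/2})$. Thus, given the observations outside $A$, the estimator is
essentially one fixed function, and the observations in $A$ are independent.

The idea that a short interval around a quantile contributes little goes back to
\citet{bahadur}, and conditioning on which observations fall into a small set is familiar
from local empirical processes [see \citet{em}]. We are not aware of an earlier use of
these devices to separate a nonparametric estimator from its residuals. The other two
steps, linearizing $\hat q_\tau$ and integrating the linear term, follow the plan of VBDN,
but become much shorter. In the first, their Neumann series is no longer needed, and one
affine substitution replaces their perturbation theory for the inversion operator. In the
second, continuity of translations in $L^1$ makes a separate analysis of the boundaries of
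the index sets unnecessary [see \citet{vdv} for related arguments on smoothed empirical
processes]. The only external tools for the expansion are Hoeffding's inequality and a
textbook maximal inequality, which is applied only to classes with polynomial bracketing
numbers.

One correction is necessary. The proof in VBDN uses that the bias from smoothing in the
$y$-direction is $o(n^{-1/2})$, while their printed bandwidth condition gives only
$o(n^{-1/4})$. We work under the printed condition and keep track of this bias. In this way
we obtain their expansion in every case in which it is true (Remark~\ref{rem:bias}). All
references to statements and conditions of VBDN are to the arXiv version of June 2012.

Section~\ref{sec2} defines the process and Section~\ref{sec3} states the results. The
proofs are in Appendix~\ref{appA}, and Appendix~\ref{appB} contains the routine facts on
brackets which they use.

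\section{Model, estimator and test statistic}\label{sec2}

Let $V_i=(Y_i,X_i,Z_i)$, $i=1,\dots,n$, be independent copies of
$V=(Y,X,Z)\in\R\times\R^d\times\R^q$, where $X$ has compact support $R_X$. Fix
$\tau\in(0,1)$. We write $F(y|x)$ for the conditional distribution function of $Y$ given
$X=x$ and $q_\tau(x)$ for its $\tau$-quantile, and put $\eps=Y-q_\tau(X)$,
$\eps_i=Y_i-q_\tau(X_i)$. The hypothesis of interest is
\[
H_0:\quad P(\eps\le0\mid X,Z)=\tau\quad\text{a.s.}
\]

Let $K,\omega,\kappa$ be kernels on $\R$ with positive bandwidths $h_n,d_n,b_n$, and put
\[
\KK(u)=\prod_{j=1}^dK(u(j)),\qquad
\Omega(t)=\int_{-\infty}^t\omega(v)\,dv,\qquad
\Lambda(t)=\int_t^\infty\kappa(v)\,dv.
\]
Let $U(u)$ be the vector of all monomials in $u\in\R^d$ of degree at most $p$, with first
entry $1$, and let $e_1$ be the first unit vector. With
\[
k_x(X)=\frac1{h_n^d}(U\KK)\Big(\frac{x-X}{h_n}\Big),\qquad
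\hat S(x)=\frac1{nh_n^d}\sum_{i=1}^n(UU^t\KK)\Big(\frac{x-X_i}{h_n}\Big),
\]
the smoothed local polynomial estimator of $F$ is
\[
\hat F(y|x)=e_1^t\hat S(x)^{-1}\frac1n\sum_{i=1}^nk_x(X_i)\,
\Omega\Big(\frac{y-Y_i}{d_n}\Big).
\]
For a distribution function $G$, the quantile estimator of \citet{dv} is given by
\begin{equation}\label{qhat}
G(\hat q_\tau(x))=\int\Lambda\Big(\frac{\hat F(y|x)-\tau}{b_n}\Big)\,dG(y).
\end{equation}
The right-hand side is the functional $H_{G,\kappa,\tau,b_n}(\hat F(\cdot|x))$ of VBDN with
its inner integral carried out. Where these formulas do not define $\hat q_\tau(x)$, its
value is arbitrary. We impose the following conditions on the estimator.

\begin{enumerate}[label=(E\arabic*)]
\item\label{E1} $K$ has bounded variation and vanishes outside $[-1,1]$, and the matrix
$M=\int(UU^t\KK)(u)\,du$ is invertible.
\item\label{E2} $\omega$ is integrable, vanishes outside $[-1,1]$ and is of order $s$ with
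$1\le s\le p$, that is, $\int\omega(t)\,dt=1$ and $\int t^j\omega(t)\,dt=0$ for $1\le j<s$.
\item\label{E3} $\kappa$ is a symmetric, Lipschitz continuous probability density which
vanishes outside $[-1,1]$.
\item\label{E4} $G:\R\to(0,1)$ is strictly increasing, and $G$ and $G^{-1}$ are of class
$C^2$.
\item\label{E5} With $r_n=(\log n/(nh_n^d))^{1/2}$ we have $r_n=o(b_n)$ and
\[
d_n^{2s}+h_n^{p+1}+b_n^2+r_n^2/b_n=o(n^{-1/2}).
\]
\end{enumerate}

Finally, let $\Xi$ be a collection of measurable subsets of $\R^d$. Put
$\D_n=\{x: x+[-h_n,h_n]^d\subset R_X\}$ and $\Theta_n=\Theta\cap\D_n$. The test of VBDN is
based on the process
\[
T_n(\Theta,z)=\frac1n\sum_{i=1}^n\big(I\{Y_i\le\hat q_\tau(X_i)\}-\tau\big)
I\{X_i\in\Theta_n\}I\{Z_i\le z\},\qquad\Theta\in\Xi,\ z\in\R^q,
\]
where vectors are compared coordinatewise.

\section{Main asymptotic results}\label{sec3}

Put $\D=\bigcup_{\Theta\in\Xi}\Theta$. Our conditions on the model and on the index sets
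are as follows.

\begin{enumerate}[label=(M\arabic*)]
\item\label{M1} $F(y|x)$ and its partial derivatives up to order $p+1$ are continuous and
bounded on $\R\times R_X$.
\item\label{M2} $X$ has a density $f_X$ which is continuous and positive on $R_X$.
\item\label{M3} For some $a,c>0$ we have $\partial_yF(y|x)\ge c$ whenever $x\in R_X$ and
$|y-q_\tau(x)|\le a$.
\item\label{M4} The conditional density of $\eps$ given $(X,Z)$ satisfies
$\sup_{x\in\D,\,y,\,z}|f'_{\eps|X,Z}(y|x,z)|<\infty$.
\item\label{M5} The bracketing numbers of the indicators of the sets in $\Xi$ satisfy
$N_{[\,]}(t,\{I_\Theta\},L^2(P_X))\le Ct^{-C}$ for some $C$ and all small $t>0$.
\end{enumerate}

We abbreviate $f_0(x)=f_{\eps|X}(0|x)$ and $F_z(x)=F_{Z|X,\eps}(z|x,0)$. As in the proof of
VBDN, the version of the conditional distribution of $Z$ given $(X,\eps)$ is the one which
obeys Bayes' formula on $\D$, that is,
\begin{equation}\label{bayes}
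f_0(x)F_z(x)=\E\big[f_{\eps|X,Z}(0|X,Z)I\{Z\le z\}\mid X=x\big].
\end{equation}
The bias from smoothing in the $y$-direction enters through the deterministic quantities
\[
\beta_n(x)=\int\omega(t)F(q_\tau(x)-d_nt|x)\,dt-\tau,\qquad
B_n(\Theta,z)=\int_{\Theta_n}\beta_n(x)F_z(x)f_X(x)\,dx.
\]
By \ref{E2}, \ref{M1} and Taylor's formula, both are uniformly $O(d_n^s)$.

\begin{theo}\label{main}
Assume \ref{E1}--\ref{E5} and \ref{M1}--\ref{M5}. Then, whether or not $H_0$ holds,
\begin{align*}
T_n(\Theta,z)={}&\frac1n\sum_{i=1}^n(I\{\eps_i\le0\}-\tau)I\{X_i\in\Theta_n\}
\big(I\{Z_i\le z\}-F_{Z|X,\eps}(z|X_i,0)\big)\\
&-B_n(\Theta,z)+o_P(n^{-1/2})
\end{align*}
uniformly in $\Theta\in\Xi$ and $z\in\R^q$. In particular, the expansion holds without the
term $B_n$ if and only if $\sup_{\Theta,z}|B_n(\Theta,z)|=o(n^{-1/2})$, and this is the case
if $d_n^s=o(n^{-1/2})$.
\end{theo}

\begin{rem}\label{rem:ass}
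The assumptions of Theorem~3.1 in VBDN imply ours. Conditions \ref{E1}--\ref{E5} are
contained in their (K1)--(K6), with $s\le p$ coming from their (A1). The invertibility of
$M$, which is automatic for a nonnegative kernel, is taken for granted in the proof of
their Lemma~B.1. Conditions \ref{M1}--\ref{M5} follow from their (A1), (A2), (A3), (A5) and
(S1). We do not need
\begin{itemize}[nosep]
\item any derivatives of $K$, $\omega$ or $f_X$, or the restrictions $p,s\ge d+1$;
\item the conditions $\log n=o(nh_n^{3d+2})$ and $\log n=o(nh_n^dd_n^{2d-1})$ in (K5);
\item the H\"older condition (A4), the boundary condition (S2), or compact support of $Z$.
\end{itemize}
\end{rem}

\begin{rem}\label{rem:bias}
VBDN state the expansion without $B_n$. In the proof of their Lemma~A.2 the smoothing bias
is asserted to be $o(n^{-1/2})$, and whenever this is so, Theorem~\ref{main} gives exactly
their statement. The requirement $d_n^{2s}=o(n^{-1/2})$ in their (K5) should presumably
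read $d_n^{2s}=o(n^{-1})$, like the corresponding part of condition (BW) in \citet{bnv}.

As printed it is not sufficient. Let $X,Z$ be uniform on $[0,1]$ and $Y$ standard normal,
all independent, and take $\tau\ne1/2$, $\Xi=\{[0,1]\}$, $s=2$ and $p=3$. Let
$K=\omega=\kappa$ be a smooth symmetric density with support $[-1,1]$, let $G$ be the normal
distribution function, and choose $h_n=d_n=n^{-1/6}$ and $b_n=n^{-3/10}$. Then
$d_n^{2s}=h_n^{p+1}=n^{-2/3}$, $nh_n^5=n^{1/6}$ and $r_n^2=n^{-5/6}\log n$, and all
conditions of VBDN hold. However,
\[
B_n([0,1],1)=\frac{d_n^2}{2}\,f_Y'(q_\tau)\int t^2\omega(t)\,dt\ (1+o(1))
\]
is of exact order $n^{-1/3}$.
\end{rem}

The limit distribution follows in the usual way. Let $R_X^\circ$ be the interior of $R_X$
and
\[
\zeta_{\Theta,z}=(I\{\eps\le0\}-\tau)I\{X\in\Theta\cap R_X^\circ\}
\big(I\{Z\le z\}-F_z(X)\big).
\]

\begin{cor}\label{cor}
If the assumptions of Theorem~\ref{main} hold and $\sup|B_n|=o(n^{-1/2})$, then
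\[
\sqrt n\,\big(T_n(\Theta,z)-\E[\zeta_{\Theta,z}I\{X\in\D_n\}]\big)
\]
converges weakly in $\ell^\infty(\Xi\times\R^q)$ to a centered Gaussian process with the
same covariances as $(\zeta_{\Theta,z})$. Under $H_0$ the centering term is zero.
\end{cor}

\appendix

\section{Appendix: Proofs}\label{appA}

The assumptions of Theorem~\ref{main} are in force, $n$ is large, $h=h_n$, $b=b_n$, and $C$
denotes constants which do not depend on $n$. We write $P$ for the law of $V$ and $P_n$ for
the empirical measure. If $f$ depends on the sample, $Pf$ integrates over $V$ only. All
order symbols are uniform in $x\in\D_n$, $y\in\R$, $\Theta\in\Xi$ and $z\in\R^q$, and refer
to outer probability where necessary.

A class of measurable functions of $V$, possibly depending on $n$, is called
\emph{polynomial} if its members are bounded by $C$ and, for each $t\in(0,1]$, it is covered
by at most $Ct^{-C}$ brackets $[\lo f,\up f]$ of size $P(\up f-\lo f)\le t$.
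Lemma~\ref{brackets} lists the polynomial classes that we need.

By \ref{M1} and \ref{M3} we have $c\le f_0\le C$, and $q_\tau$ is continuous, hence bounded,
on $R_X$. The strip \eqref{strip} satisfies $0<P(A\mid X)\le Cn^{-1/4}$. Since
$r_n^2=(r_n^2/b)\,b$, condition \ref{E5} gives
\begin{equation}\label{rates}
b+d_n^s=o(n^{-1/4}),\qquad n^{-1/2}\le r_n=o(n^{-3/8}).
\end{equation}
By \ref{M2}, the matrix $S(x)=\E\hat S(x)=\int(UU^t\KK)(u)f_X(x-hu)\,du$ equals
$f_X(x)M+o(1)$, so its inverse is bounded. Define
\begin{align*}
F_n(y|x)&=\int\omega(t)F(y-d_nt|x)\,dt, &
\xi_y&=\Omega\Big(\frac{y-Y}{d_n}\Big)-F_n(y|X),\\
y_v(x)&=q_\tau(x)+\frac{bv-\beta_n(x)}{f_0(x)}, &
\psi_x&=e_1^tS(x)^{-1}k_x(X)\int\kappa(v)\,\xi_{y_v(x)}\,dv.
\end{align*}
Fubini's theorem shows that $\E[\xi_y\mid X]=0$, and therefore $P\psi_x=0$.

\begin{lemma}\label{lin}
We have
\begin{gather}
\hat q_\tau(x)-q_\tau(x)=-\frac{\beta_n(x)+P_n\psi_x}{f_0(x)}+o_P(n^{-1/2})
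=o_P(n^{-1/4}),\label{bahadur}\\
(P_n-P)(\psi_xI_A)=o_P(n^{-1/2}).\label{small}
\end{gather}
\end{lemma}

\begin{proof}
Part 2 of Lemma~\ref{maximal}, applied to each entry, gives
\begin{gather*}
\hat S(x)-S(x)=O_P(r_n),\qquad P_n|k_x|=O_P(1),\\
P_n(k_x\xi_y)=O_P(r_n),\qquad (P_n-P)(k_x\xi_yI_A)=O_P(r_nn^{-1/8}).
\end{gather*}
The last two bounds and \eqref{rates} yield $P_n\psi_x=O_P(r_n)$ and \eqref{small}.

If $k_x(X_i)\ne0$, Taylor's formula gives $F_n(y|X_i)=U((x-X_i)/h)^t\theta+O(h^{p+1})$,
where the vector $\theta=\theta(x,y)$ has first entry $F_n(y|x)$. Inserting this into the
definition of $\hat F$ and using $\hat S^{-1}-S^{-1}=O_P(r_n)$, we get
\begin{equation}\label{Fhat}
\begin{split}
\hat F(y|x)-F_n(y|x)&=e_1^t\hat S(x)^{-1}P_n(k_x\xi_y)+O_P(h^{p+1})\\
&=e_1^tS(x)^{-1}P_n(k_x\xi_y)+o_P(n^{-1/2})=O_P(r_n).
\end{split}
\end{equation}

From now on we suppress the argument $x$. By \ref{E2} and \ref{M1}, the differences $F_n-F$
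and $\partial_yF_n-\partial_yF$ are $O(d_n^s)$, and $\partial_y^2F_n$ is bounded. Hence,
uniformly in $|v|\le2$,
\begin{equation}\label{affine}
F_n(y_v)=\tau+\beta_n+f_0\,(y_v-q_\tau)+O\big((b+d_n^s)^2\big)=\tau+bv+o(n^{-1/2}).
\end{equation}
Put $\Delta(v)=\hat F(y_v)-\tau-bv$. By \eqref{Fhat} and \eqref{affine},
\begin{equation}\label{Delta}
\sup_{|v|\le2}|\Delta(v)|=O_P(r_n),\qquad
\int\kappa(v)\Delta(v)\,dv=P_n\psi_x+o_P(n^{-1/2}).
\end{equation}
The substitution $y=y_v$ turns \eqref{qhat} into
\[
G(\hat q_\tau)=\frac b{f_0}\int\Lambda\big(v+\Delta(v)/b\big)\,G'(y_v)\,dv.
\]

Consider first $|v|\ge2$. By \ref{M3}, $F_n$ is increasing on $[q_\tau-a,q_\tau+a]$ and
exceeds $\tau+ac/2$ to the right of this interval. Thus \eqref{affine} at $v=2$ gives
$F_n(y_v)\ge\tau+3b/2$ for all $v\ge2$, and in the same way $F_n(y_v)\le\tau-3b/2$ for all
$v\le-2$. Now $\hat F-F_n=o_P(b)$, and $\Lambda$ is constant on each side of $[-1,1]$. So,
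with probability tending to one, $\Lambda(v+\Delta(v)/b)=\Lambda(v)$ for all $|v|\ge2$ and
all $x\in\D_n$. For $|v|\le2$, the Lipschitz continuity of $\kappa$ gives
\[
\Lambda\big(v+\Delta(v)/b\big)=\Lambda(v)-\kappa(v)\Delta(v)/b+O_P(r_n^2/b^2).
\]
Integrating the term $\Lambda(v)$ by parts over $\R$, we arrive at
\begin{align*}
G(\hat q_\tau)&=\int\kappa(v)G(y_v)\,dv-\frac1{f_0}\int\kappa(v)\Delta(v)G'(y_v)\,dv
+O_P(r_n^2/b)\\
&=G(q_\tau)-\frac{G'(q_\tau)}{f_0}\,(\beta_n+P_n\psi_x)+o_P(n^{-1/2}).
\end{align*}
In the second line we expanded $G$ and $G'$ at $q_\tau$ and used
$y_v-q_\tau=o(n^{-1/4})$, $\int v\kappa(v)\,dv=0$ and \eqref{Delta}. Since
$\beta_n+P_n\psi_x=o_P(n^{-1/4})$ and $G(q_\tau)$ stays in a compact subset of $(0,1)$,
expanding $G^{-1}$ at $G(q_\tau)$ proves \eqref{bahadur}.
\end{proof}

\begin{lemma}\label{integral}
With $\eta_n=(I\{\eps\le0\}-\tau)I\{X\in\D_n\}$ we have
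\[
\int_{\Theta_n}(P_n\psi_x)F_z(x)f_X(x)\,dx
=P_n\big(\eta_nI\{X\in\Theta\}F_z(X)\big)+o_P(n^{-1/2}).
\]
\end{lemma}

\begin{proof}
Let $\Phi$ be the class of functions $\phi=I_{\Theta\cap R_X}F_z$ on $\R^d$. It is
polynomial and does not depend on $n$. All integrals over $u$ below extend over
$(-1,1)^d$. The substitution $x=X+hu$ shows that the left-hand side equals $P_n\Psi_\phi$,
where
\begin{align*}
\Psi_\phi&=\int\phi(X+hu)L_n(u)\,du,\\
L_n(u)&=I\{x\in\D_n\}f_X(x)\,e_1^tS(x)^{-1}U(u)\KK(u)
\int\kappa(v)\,\xi_{y_v(x)}\,dv\ \Big|_{x=X+hu}.
\end{align*}
The functions $\Psi_\phi-\eta_n\phi(X)$ have mean zero. By part 1 of Lemma~\ref{maximal} it
suffices to show that they form a polynomial class and tend to zero in $L^1(P)$, uniformly
in $\phi$.

Let $\phi\in[\lo\phi,\up\phi]$, where we may take both endpoints to vanish outside $R_X$.
Since $|L_n|\le C$, we have
$|\Psi_\phi-\Psi_{\lo\phi}|\le C\int(\up\phi-\lo\phi)(X+hu)\,du$. As $f_X$ is bounded above
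and away from zero on $R_X$, the mean of this bound is at most $CP(\up\phi-\lo\phi)$. Hence
the class is polynomial.

Next, the equivalent kernel $K^*(u)=e_1^tM^{-1}U(u)\KK(u)$ [see \citet{fg}] has integral
$e_1^tM^{-1}Me_1=1$. Therefore
\begin{equation}\label{L1}
P|\Psi_\phi-\eta_n\phi(X)|\le\int P|L_n(u)-K^*(u)\eta_n|\,du
+C\sup_{\|t\|_\infty\le h}\int_{\R^d}|\phi(x+t)-\phi(x)|\,dx.
\end{equation}
The last term tends to zero for each $\phi$, because translation is continuous in
$L^1(\R^d)$. The convergence is uniform, because translations are isometries and $\Phi$ is
totally bounded in $L^1(\R^d)$, by its brackets and \ref{M2}.

For the first term fix $u\in(-1,1)^d$ and a value of $V$ with $\eps\ne0$. If
$X\notin R_X^\circ$, then neither $X$ nor $x=X+hu$ lies in $\D_n$, so $L_n(u)=\eta_n=0$. If
$X\in R_X^\circ$, both points eventually lie in $\D_n$. In this case
$f_X(x)S(x)^{-1}\to M^{-1}$ and $y_v(x)\to q_\tau(X)$, so that
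$\xi_{y_v(x)}\to I\{\eps\le0\}-\tau$ for each $v$. In both cases
$L_n(u)-K^*(u)\eta_n\to0$, and the first term in \eqref{L1} tends to zero by bounded
convergence.
\end{proof}

We now come to the splitting argument. Let $\A_n$ be the $\sigma$-field generated by the
index set $\{i:V_i\notin A\}$ and the observations with these indices. A random function is
called $\A_n$-measurable if it is a jointly measurable function of these data and its
argument.

\begin{lemma}\label{split}
Let $\hat g$ and $\tilde g$ be random functions on $\D_n$ such that $\tilde g$ is
$\A_n$-measurable, $\|\hat g\|_\infty=o_P(n^{-1/4})$ and
$\|\hat g-\tilde g\|_\infty=o_P(n^{-1/2})$. Then, with
$\chi=I\{X\in\Theta_n\}I\{Z\le z\}$,
\[
P_n\big((I\{\eps\le\hat g(X)\}-I\{\eps\le0\})\chi\big)
=\int_{\Theta_n}\hat g(x)f_0(x)F_z(x)f_X(x)\,dx+o_P(n^{-1/2}).
\]
\end{lemma}

\begin{proof}
We first show that every $\A_n$-measurable function $m$ with $|m|\le I_A$ satisfies
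\begin{equation}\label{cond}
\sup_{\Theta,z}|(P_n-P)(m\chi)|=O_P\big(n^{-5/8}\sqrt{\log n}\big).
\end{equation}
The number $N$ of observations in $A$ is binomial, so $N=O_P(n^{3/4})$ and
$N-nP(A)=O_P(n^{3/8})$. Given $\A_n$, these observations are independent with law
$Q=P(\cdot\mid A)$. If $f$ is $\A_n$-measurable and $|f|\le I_A$, then
\[
n(P_n-P)f=\sum_{i:\,V_i\in A}\big(f(V_i)-Qf\big)+\big(N-nP(A)\big)Qf.
\]
By Hoeffding's inequality, the conditional probability that the sum exceeds
$\lambda\sqrt{N\log n}$ in absolute value is at most $2n^{-\lambda^2/2}$. For large
$\lambda$, a union bound shows that the maximum of $|(P_n-P)f|$ over $Cn^C$ such functions
has the order stated in \eqref{cond}. Now cover the functions $\chi$ by $Cn^C$ brackets of
size $1/n$ with values in $[0,1]$. For $\chi\in[\lo\chi,\up\chi]$ we have
\[
|(P_n-P)(m\chi)|\le|(P_n-P)(m\lo\chi)|
+\big|(P_n-P)\big(|m|(\up\chi-\lo\chi)\big)\big|+2/n,
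\]
and \eqref{cond} follows.

For a function $g$ on $\D_n$, extended by zero, put
$m_g=(I\{\eps\le g(X)\}-I\{\eps\le0\})I_A$. This is nondecreasing in $g$. If
$\|g\|_\infty\le n^{-1/4}$, the factor $I_A$ can be dropped. Conditioning on $(X,Z)$ and
using \ref{M4} and \eqref{bayes} then gives
\begin{equation}\label{taylor}
P(m_g\chi)=\int_{\Theta_n}g(x)f_0(x)F_z(x)f_X(x)\,dx+O(\|g\|_\infty^2).
\end{equation}
Choose constants $\gamma_n=o(n^{-1/2})$ such that $\|\hat g-\tilde g\|_\infty\le\gamma_n$
with probability tending to one, and put $g_\pm=\tilde g\pm\gamma_n$. With probability
tending to one we have $-n^{-1/4}\le g_-\le\hat g\le g_+\le n^{-1/4}$. On this event the
left-hand side of the assertion equals $P_n(m_{\hat g}\chi)$, and
\[
P_n(m_{g_-}\chi)\le P_n(m_{\hat g}\chi)\le P_n(m_{g_+}\chi).
\]
The two functions $m_{g_\pm}$ are $\A_n$-measurable. By \eqref{cond}, \eqref{taylor} and
$\|g_\pm-\hat g\|_\infty\le2\gamma_n$, both bounds equal
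$\int_{\Theta_n}\hat gf_0F_zf_X\,dx+o_P(n^{-1/2})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Take $\hat g=\hat q_\tau-q_\tau$ and
\[
\tilde g(x)=-\frac{\beta_n(x)+(P_n-P)(\psi_xI_{A^c})}{f_0(x)}.
\]
The function $\tilde g$ is $\A_n$-measurable. Since $P\psi_x=0$, Lemma~\ref{lin} shows that
the other two conditions of Lemma~\ref{split} hold as well. Using Lemma~\ref{split}, then
\eqref{bahadur} and Lemma~\ref{integral}, we obtain
\begin{align*}
T_n(\Theta,z)&=P_n(\eta_n\chi)+\int_{\Theta_n}\hat g(x)f_0(x)F_z(x)f_X(x)\,dx
+o_P(n^{-1/2})\\
&=P_n(\eta_n\chi)-B_n(\Theta,z)-P_n\big(\eta_nI\{X\in\Theta\}F_z(X)\big)+o_P(n^{-1/2}).
\end{align*}
This is the asserted expansion. The last sentence of the theorem follows because $B_n$ is
deterministic and $O(d_n^s)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
By Theorem~\ref{main}, the process equals
$\sqrt n(P_n-P)(\zeta_{\Theta,z}I\{X\in\D_n\})+o_P(1)$. Since
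$P(X\in R_X^\circ\setminus\D_n)\to0$, part 1 of Lemma~\ref{maximal} allows us to drop the
indicator. The class $\{\zeta_{\Theta,z}\}$ is polynomial and does not depend on $n$. Its
$L^2(P)$ bracketing integral is therefore finite, which makes it a Donsker class [see
\citet{vw}, Section~2.5.2]. Under $H_0$ we have $\E[\zeta_{\Theta,z}\mid X,Z]=0$.
\end{proof}

\section{Technical results}\label{appB}

In this section $k(u)=\prod_{j=1}^dk^{[j]}(u(j))$, where the factors have bounded variation
and vanish outside $[-1,1]$. The entries of $U\KK$ and $UU^t\KK$, and their absolute values,
are of this form.

\begin{lemma}\label{brackets}
Sums, differences and products of polynomial classes are polynomial. The following classes,
indexed by $\Theta$, $z$, $y$ or $x$, are polynomial:
\[
\{I\{X\in\Theta\}\},\quad\{I\{Z\le z\}\},\quad\{F_z(X)\},\quad\{\xi_y\},\quad
\{k((x-X)/h)\}.
\]
\end{lemma}

\begin{proof}
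Sums and differences are immediate. For products, truncate the brackets to $[-C,C]$ and use
$|fg-\lo f\,\lo g|\le C(\up f-\lo f)+C(\up g-\lo g)$.

A uniformly bounded family $\{f_y:y\in\R\}$ which is pointwise nondecreasing in $y$ is
polynomial under every law. Indeed, divide $\R$ into the $O(1/t)$ intervals on which
$\lfloor Pf_y/t\rfloor$ is constant. The infimum and the supremum of $f_y$ over one of these
intervals are monotone limits along sequences, so they form a bracket of size at most $t$.

The first class in the list is polynomial by \ref{M5}. The second is a product of $q$
monotone families. Writing $\omega=\omega^+-\omega^-$, and each $k^{[j]}$ as a difference of
bounded nondecreasing functions, we see that the last two classes also arise from monotone
families by sums, differences and products. Finally, let $Z'$ have the conditional
distribution function $z\mapsto F_z(X)$ given $X$. Integrating brackets for the indicators
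$I\{Z'\le z\}$ with respect to this conditional law gives brackets of the same size for
$F_z(X)$.
\end{proof}

\begin{lemma}\label{maximal}
Let $\F_n$ be polynomial.
\begin{enumerate}
\item If $\sup_{f\in\F_n}P|f|\to0$, then $\sup_{f\in\F_n}|(P_n-P)f|=o_P(n^{-1/2})$.
\item If $\E[|f|\mid X]\le C\rho_n$ for all $f\in\F_n$, where $\rho_n=1$ or
$\rho_n=n^{-1/4}$, then
\[
\sup_{x\in\D_n,\,f\in\F_n}\Big|(P_n-P)\Big(\frac1{h^d}\,k\Big(\frac{x-X}h\Big)f\Big)\Big|
=O_P(r_n\sqrt{\rho_n}).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Lemma~3.4.2 of \citet{vw} states that, if the members of a class $\F$ of measurable
functions satisfy $Pf^2<\delta^2$ and $|f|\le D$, then
\[
\E^*\sup_{f\in\F}|(P_n-P)f|\le C_0\Big(\frac{J}{\sqrt n}+\frac{DJ^2}{n\delta^2}\Big),
\qquad J=\int_0^\delta\sqrt{1+\log N_{[\,]}(t,\F,L^2(P))}\,dt,
\]
with a universal constant $C_0$. A bracket of size $t$ with values in $[-C,C]$ has
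$L^2(P)$-length at most $\sqrt{2Ct}$. So for a polynomial class
$J=O(\delta\sqrt{\log(1/\delta)})$ as $\delta\to0$. If $\sup_fP|f|=O(\sigma_n)$ with
$1/n\le\sigma_n\to0$, we take $\delta^2$ to be a large multiple of $\sigma_n$ and get
\begin{equation}\label{max}
\sup_f|(P_n-P)f|=O_P\Big(\sqrt{\frac{\sigma_n\log(1/\sigma_n)}n}+\frac{\log n}n\Big).
\end{equation}
Part 1 follows with $\sigma_n=n^{-1}+\sup_fP|f|$. For part 2, apply \eqref{max} to the
polynomial class of products $k((x-X)/h)f$ with $\sigma_n=h^d\rho_n$, and divide by $h^d$.
By \eqref{rates} we have $\sigma_n\ge1/n$, and the resulting bound is
$O_P(r_n\sqrt{\rho_n}+r_n^2)=O_P(r_n\sqrt{\rho_n})$.
\end{proof}

\end{document}
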